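\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label={\normalfont(\roman*)}, itemsep=0em}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\osc}{osc}

\title[Schauder estimates uniform in the regulariser]{Schauder estimates for regularised optimal transport, uniformly in the regulariser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study quadratic optimal transport regularised by an arbitrary convex function $h$ with concave derivative. This class contains the entropic and subquadratic regularisations, and also the reverse Kullback--Leibler, Hellinger and Jensen--Shannon divergences. We work near a point where the marginals are positive and H\"older continuous and the unregularised map is a $C^{1,\alpha}$-diffeomorphism, and we assume that the transport cost of the minimiser is close to optimal. We prove a $C^{2,\alpha}$-estimate for the potentials at all scales above the local width of the plan, with constants that depend neither on the regularisation parameter nor on $h$. An example shows that a cut-off scale is necessary.

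In the same local setting, and for weak regularisation, we draw three consequences. For every superlinear $h$ in the class with $h'(0)>-\infty$, the sections of the support are asymptotically explicit ellipsoids. For a convex cone of regularisers containing the powers $z^p$ with $1-2/d<p\le2$, the regularised maps converge in the Lipschitz norm. For every power $p<1$, the potentials are bounded in $C^{2,\alpha}$, with no cut-off and uniformly in the regularisation parameter.
\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the regularity of the optimiser in
\begin{equation}\label{ROT}\tag{ROT}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\Big(\int h\Big(\frac{\mathrm d\pi^a}{\mathrm dP}\Big)\dd P+h'(\infty)\,\pi^s(\R^d\times\R^d)\Big).
\end{equation}
Here $\lambda,\mu$ are compactly supported probability densities on $\R^d$, $P=\lambda\otimes\mu$, the function $h$ is convex, and $\pi=\pi^a+\pi^s$ is the Lebesgue decomposition with respect to $P$. If $h$ is superlinear, the last term just forces $\pi^s=0$. The model regularisers are the powers $h_p$, given by $h_p''(z)=z^{p-2}$. The values $p=2,1,\frac12,0$ correspond to the quadratic, entropic, Hellinger and reverse Kullback--Leibler penalties.

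One would like to know how much of the regularity of optimal transport survives regularisation, uniformly as $\e\to0$. For $h=h_p$ with $p\in[1,2]$, Gvalani and Koch \cite{GK} proved a uniform interior Lipschitz bound for the regularised map, assuming that the unregularised one is bi-$C^{1,\alpha}$. The sharp size of the support for $p\in(1,2]$ was then found by Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK}, and Cheng, Koch and Xiao \cite{CKX} extended both results to the boundary. For $p=2$ and smoother data, Gonz\'alez-Sanz and Nutz \cite{GN1,GN2} obtained global bounds, ellipsoidal limits for the sections of the support and convergence of the Hessians; see also \cite{WX}.

All of these results concern powers, for which the regularisation acts at the single length $\e^{2/(d(p-1)+2)}$. Much less is available for general $h$. There are duality theorems \cite{TG}, rates for the optimal value \cite{EN} and estimates for the total volume of the support \cite{SMU}. There is also the local upper bound for the support in \cite{GK}, which involves a length $\tau(\e)$ that Gvalani and Koch expect to be sharp. A general $h$ has no scaling. The plan may spread its mass over many length scales, and part of it may lie on a graph. Even for powers, the exponent above blows up at $p=1-2/d$.

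We show that there is nevertheless a Schauder theory whose constants do not depend on $h$ at all. We make one structural assumption.

\begin{assumption}\label{ass:h}
$h\in C^1(0,\infty)$ is convex and $h'$ is concave.
\end{assumption}
There is no growth or doubling condition. The assumption holds for $h_p$ with $p\le2$ and for the Jensen--Shannon, Jeffreys and Le Cam divergences. It fails for $h_p$ with $p>2$. We set $h(0)=h(0+)$. If $h'(\infty)<\infty$, we subtract a linear function so that $h'(\infty)=0$.

Our regularity assumption on the data is local. Let $T=\nabla\varphi_0$ be the Brenier map from $\lambda$ to $\mu$, and fix $\alpha\in(0,1)$ and $L\geq1$.

\begin{assumption}\label{ass:data}
$\lambda,\mu$ are bounded by $L$ and supported in $B_L$. On the ball $B=B_{1/L}(x_0)$ we have $\|T\|_{C^{1,\alpha}}\le L$ and $\nabla T\ge L^{-1}\Id$. The restrictions $\lambda|_B$ and $\mu|_{T(B)}$ are at least $1/L$ and have $C^{0,\alpha}$-norm at most $L$.
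\end{assumption}
Suppose that $\lambda,\mu$ are $C^{0,\alpha}$ and bounded below on bounded open sets and vanish elsewhere. Then Assumption~\ref{ass:data} holds, for some $L$, at every $x_0$ in an open set of full measure \cite{FK,DF}. If the target is convex, it holds at every point of the source \cite{C92}.

The minimiser is described by two convex potentials $\varphi,\psi$ (Proposition~\ref{prop:structure}):
\begin{equation}\label{eq:form}
\pi=G(D)P+\pi^s,\qquad D(x,y)=\varphi(x)+\psi(y)-x\cdot y,
\end{equation}
where
\[
G(t)=\big|\{z>0:\e^2h'(z)<-2t\}\big|
\]
is the generalised inverse $(h')^{-1}(-2t/\e^2)$. The regularised map is $T_\e=\nabla\varphi$; where $\varphi$ is not differentiable, $T_\e(x)$ denotes any subgradient. A version of the conditional law of $y$ given $x$ is
\[
\pi_x=G(D(x,\cdot))\mu+\Big(1-\int G(D(x,y))\dd\mu(y)\Big)\delta_{T_\e(x)}.
\]
At the point $x_0$ we put
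\[
y_\e=T_\e(x_0),\qquad M(r)=\pi_{x_0}(B_r(y_\e)),\qquad \ell=\inf\{r>0:M(r)\ge\tfrac12\},
\]
and we call $\ell$ the \emph{width} of the plan at $x_0$. Since $\e$ can be absorbed into $h$, we measure the strength of the regularisation by
\[
\gap(\pi)=\int|x-y|^2\dd\pi-\int|x-T(x)|^2\dd\lambda .
\]
For fixed $h$, this tends to zero with $\e$. We can now state our main result, in which $Q^*$ is the Legendre transform of $Q$.

\begin{theorem}\label{thm:main}
There are $C,N,\gamma,\bar r>0$ depending only on $d,\alpha,L$, and for each $r_0\in(0,\bar r]$ there is $\eta>0$ depending only on $d,\alpha,L,r_0$, with the following property. Let Assumptions~\ref{ass:h} and~\ref{ass:data} hold, let $\e>0$, and suppose that the minimiser of \eqref{ROT} satisfies $\gap(\pi)\le\eta$. Then $M(r_0)\ge\frac12\ge r_0^\gamma$. If $r\in(0,r_0]$ and
\begin{equation}\label{eq:admissible}
M(s)\ge s^\gamma\quad\text{for all }s\in[r,r_0],
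\end{equation}
then there are $c\in\R$ and a convex quadratic polynomial $Q$ such that $|\nabla^2Q-\nabla T(x_0)|\le Cr_0^{\alpha/2}$ and
\begin{equation}\label{eq:main}
\sup_{B_r(x_0)}|\varphi-Q|+\sup_{B_r(y_\e)}|\psi-Q^*-c|\le C\,r^{2+\alpha}M(r)^{-N}.
\end{equation}
In particular, \eqref{eq:main} holds with right-hand side $2^NCr^{2+\alpha}$ for every $r>0$ in $[\ell,r_0]$.
\end{theorem}

At the scale $r=\ell$ the regularisation is not a small perturbation, yet the error in \eqref{eq:main} is $O(\ell^{2+\alpha})$ rather than $O(\ell^2)$. The theorem therefore identifies the microscopic shape of the plan for every $h$: its density is $G$ composed with a quadratic polynomial, up to a small error in the argument. Some cut-off such as \eqref{eq:admissible} is necessary.

\begin{proposition}\label{prop:example}
There is $L=L(d)$ with the following property. For every $\eta>0$ there are $h$, $\e$ and $\lambda=\mu$ satisfying Assumptions~\ref{ass:h} and~\ref{ass:data}, such that $\gap(\pi)\le\eta$ and $T_\e$ has a jump discontinuity at $x_0$.
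\end{proposition}

For large classes of regularisers, however, Theorem~\ref{thm:main} leads to estimates at all scales.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{ass:h} and~\ref{ass:data} hold and set $B'=B_{1/(2L)}(x_0)$.
\begin{enumerate}
\item Let $p>1-2/d$ and $\iota>0$. There is $\eta=\eta(d,\alpha,L,p,\iota)>0$ such that the following holds. If $h\in C^2$, the function $z^{2-p}h''(z)$ is positive and non-decreasing, and $\gap(\pi)\le\eta$, then $T_\e$ is Lipschitz on $B'$ and $|\nabla T_\e-\nabla T|\le\iota$ almost everywhere on $B'$.
\item If $h'(\infty)=0$ and $\int_1^\infty|h'(z)|^{d/2}\dd z<\infty$, then $\|T_\e\|_{C^{1,\alpha}(B')}\le C(d,\alpha,L)$ for all sufficiently small $\e$.
\item If $h=h_p$ with $p\in(-\infty,1)$, then $\|T_\e\|_{C^{1,\alpha}(B')}\le C(d,\alpha,L,p)$ for all sufficiently small $\e$.
\end{enumerate}
In cases {\rm(ii)} and {\rm(iii)}, $T_\e\to T$ in $C^{1,\beta}(B')$ as $\e\to0$, for every $\beta<\alpha$.
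\end{theorem}

The regularisers in (i) form a convex cone that contains $h_{p'}$ for $p\le p'\le2$. Thus (i) extends the Lipschitz bound of \cite{GK}, for small $\e$, and the interior convergence of Hessians in \cite{GN2}. Part (iii) covers three different regimes. For $p>1-2/d$ the plan has a core and polynomial tails. For $p=1-2/d$ its mass is spread evenly over about $\e^{-d}$ dyadic scales. For $p<1-2/d$ the conditional laws have atoms, so the regularity does not come from a smoothing kernel.

Our last result concerns sparse plans. Let $h$ be superlinear with $h'(0)=0$, and let $F=(h')^{-1}$, extended by zero to $(-\infty,0]$. Define $\tau,R>0$ by
\[
\tau^dF\Big(\frac{\tau^2}{\e^2}\Big)=1,\qquad \sqrt{\lambda(x_0)\mu(T(x_0))}\int_{\R^d}F\Big(\frac{R^2-|z|^2}{\e^2}\Big)\dd z=1.
\]
Up to constants, $\tau$ is the length $\tau(\e)$ of \cite{GK}. We confirm that it is sharp under Assumption~\ref{ass:h}, and we find the exact constant.

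\begin{corollary}\label{cor:support}
Let Assumptions~\ref{ass:h} and~\ref{ass:data} hold, with $h$ superlinear and $h'(0)=0$. Then $R/\tau$ is bounded above and below by positive constants depending only on $d,L$. Let $E=\{z:z\cdot\nabla T(x_0)^{-1}z<R^2\}$. For each $\iota\in(0,1)$ there is $\eta=\eta(d,\alpha,L,\iota)>0$ such that $\gap(\pi)+\tau\le\eta$ implies
\[
(1-\iota)E\subset\supp\pi_{x_0}-T_\e(x_0)\subset(1+\iota)E.
\]
\end{corollary}

We now describe the proof. In \cite{GK} the plan is treated as a quasi-minimiser of the unregularised problem, using the variational method of \cite{GO}. The resulting error is of order one at the width of the plan. We compare instead with exact translation-invariant solutions of the regularised problem. By Assumption~\ref{ass:h}, $G$ is convex, so $\pi$ is a superposition of \emph{layers} $(s-D)_+P$ and of its singular part. At a given scale we treat the narrow and the wide layers differently.

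Per unit mass, every narrow layer satisfies the same Poincar\'e inequality, whatever its width, and so does the singular part. This gives an improvement of flatness that is uniform in $G$. The wide layers are subtracted from the marginals. By a cancellation due to the symmetry of ellipsoids, they perturb the marginals only by their mass \emph{times} the flatness. The improvement can still fail at some scales. Each failure uses up a fixed fraction of the remaining mass, and this produces the factor $M(r)^{-N}$.

Several ingredients are classical. The iteration follows the perturbative scheme of Caffarelli \cite{C90}; see also \cite{Sa,DF}. We use the truncation method of De Giorgi and Stampacchia \cite{St} and half-relaxed limits \cite{BP}. Estimates that are uniform over a family of non-local kernels are in the spirit of \cite{BBM,CS}. For $p=2$, comparison with whole-space solutions appears in the Liouville theorems of \cite{GN2,WX}.

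Section~\ref{sec:prelim} contains notation and qualitative facts, and Section~\ref{sec:Linfty} the estimates for superpositions of layers. Theorem~\ref{thm:main} is proved in Section~\ref{sec:large}. Section~\ref{sec:small} treats the scales below the width, and Section~\ref{sec:proofs} completes the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The symbols $\lesssim,\gtrsim,\sim$ hide constants depending only on $d,\alpha,L$, and on $p$ or $q$ where such an exponent is present. Balls with no specified centre are centred at $0$. We set $X=\supp\lambda$, $Y=\supp\mu$ and
\[
\delta=\inf_{y\in\R^d}D(x_0,y).
\]
For a quadratic polynomial $Q$ with Hessian $H>0$ we write
\[
D_Q(x,y)=Q(x)+Q^*(y)-x\cdot y=\tfrac12\big|H^{-1/2}(y-\nabla Q(x))\big|^2 .
\]

\subsection{Qualitative theory of minimisers}
A \emph{profile} is a convex, non-increasing, lower semicontinuous function $G\colon\R\to[0,\infty]$ with $G(\infty)=0$. Its \emph{threshold} is $t_*=\inf\{G<\infty\}\in[-\infty,\infty)$. With the measure $\nu=G''$ on $(t_*,\infty)$ we have
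\begin{equation}\label{eq:layers}
G(t)=\int(s-t)_+\dd\nu(s)\qquad\text{for real }t\ge t_*.
\end{equation}
Under Assumption~\ref{ass:h}, the function $G$ in \eqref{eq:form} is a profile. Its threshold is $-\infty$ if $h$ is superlinear and $0$ otherwise. The next statement is essentially known \cite{TG,GK}, and we prove it in Appendix~\ref{app}.

\begin{proposition}\label{prop:structure}
Let Assumption~\ref{ass:h} hold and $X,Y\subset B_L$. Then \eqref{ROT} has a unique minimiser $\pi$. There are convex $L$-Lipschitz functions $\varphi,\psi$ on $\R^d$ such that $D\ge t_*$ on $X\times Y$ and \eqref{eq:form} holds, with $\pi^s$ concentrated on $\{D=t_*\}$ and on the graph of $\nabla\varphi$. For every $x\in\R^d$,
\begin{equation}\label{eq:marginal}
\int G(D(x,y))\dd\mu(y)\le1,\quad\text{with equality if }\min_YD(x,\cdot)>t_*,
\end{equation}
and the same holds with the variables exchanged. For fixed $h,\lambda,\mu$ we have $\gap(\pi)\to0$ as $\e\to0$.
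\end{proposition}
Our results apply to any such pair $\varphi,\psi$. Note that $M$ is continuous and non-decreasing on $(0,\infty)$.

\subsection{Affine changes of coordinates and flatness}\label{sec:affine}
For $H>0$, the substitution $x'=H^{1/2}(x-x_1)$, $y'=H^{-1/2}(y-y_1)$ preserves $\mathrm dx\,\mathrm dy$. It also preserves the form of $D$, once affine functions are absorbed into the potentials. It multiplies the densities of the two marginals by $(\det H)^{-1/2}$ and $(\det H)^{1/2}$.

Suppose that $\nabla^2Q\sim\Id$, that $e>0$ is small, and that
\begin{equation}\label{eq:flat}
|\varphi-Q|\le er^2\ \text{ on }B_r(x_0),\qquad|\psi-Q^*-c|\le er^2\ \text{ on }B_r(y_1),
\end{equation}
where $y_1$ is $\nabla Q(x_0)$ or $y_\e$. By convexity of $\varphi$ and of $D(x_0,\cdot)$,
\begin{equation}\label{eq:flatcons}
\begin{gathered}
|y_\e-\nabla Q(x_0)|\lesssim\sqrt e\,r,\qquad|\delta-c|\le2er^2,\\
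|D-\delta-D_Q|\le4er^2\ \text{ on }B_r(x_0)\times B_r(y_1).
\end{gathered}
\end{equation}
If such an approximation, with $y_1=y_\e$, is available at every radius in $[r,\bar r]$, then convexity and the Lipschitz bound give
\begin{equation}\label{eq:growth}
D(x_0,y)-\delta\ \begin{cases}\lesssim r^2&\text{if }|y-y_\e|\le r,\\ \sim|y-y_\e|^2&\text{if }r\le|y-y_\e|\le4L.\end{cases}
\end{equation}
When \eqref{eq:flat} holds with $x_0=0$ and $y_1=\nabla Q(0)$, we call $(\varphi,\psi)$ \emph{$e$-flat at scale $r$} with respect to $(Q,c)$.

\subsection{Closeness to the unregularised problem}
\begin{lemma}\label{lem:close}
For each $\iota>0$ there is $\eta=\eta(d,\alpha,L,\iota)>0$ such that Assumptions~\ref{ass:h} and~\ref{ass:data} and $\gap(\pi)\le\eta$ imply
\[
\osc_{B'}(\varphi-\varphi_0)\le\iota,\qquad\osc_{T(B')}(\psi-\varphi_0^*)\le\iota,\qquad G(\delta+\iota)\le\iota .
\]
\end{lemma}
\begin{proof}
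Take a sequence of problems with $\gap(\pi_j)\to0$, translated so that $x_0$ is fixed. Along a subsequence, $T_j\to T$ in $C^1(B)$. After subtracting constants, $\varphi_j,\psi_j,D_j$ converge locally uniformly to some $\tilde\varphi,\tilde\psi,\tilde D$.

The non-negative function $\varphi_{0,j}(x)+\varphi_{0,j}^*(y)-x\cdot y$ has $\pi_j$-integral $\frac12\gap(\pi_j)$. For $x$ in a compact subset of $B$ it is at least $c\min(|y-T_j(x)|^2,1)$, because $\nabla T_j$ is bounded. Let $z,z'\in B\times T(B)$, with $z$ off the graph of $T$ and $z'$ on it, and let $O,O'$ be small balls around them. It follows that $\pi_j(O)\to0$ and $\liminf\pi_j(O')>0$. In particular,
\begin{equation}\label{eq:Gsmall}
G_j(\sup\nolimits_OD_j)\le\pi_j(O)/P_j(O)\to0.
\end{equation}
If $\tilde D(z)<\tilde D(z')$, we can choose the balls so that $\sup_OD_j<\inf_{O'}D_j$ for large $j$. Then $\pi_j^s(O')=0$ and $\pi_j(O')\le G_j(\sup_OD_j)\to0$, a contradiction.

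Hence $\tilde D$ attains its minimum over $B\times T(B)$ at every point of the graph. This means that $\nabla\tilde\varphi=T$ on $B$ and $\nabla\tilde\psi=T^{-1}$ on $T(B)$, which gives the first two claims. The convex function $\tilde D(x_0,\cdot)$ has a strict minimum at $T(x_0)$, so $D_j(x_0,T(x_0))-\delta_j\to0$. The third claim follows from \eqref{eq:Gsmall} with $z$ close to $(x_0,T(x_0))$.
\end{proof}

\section{Local $L^\infty$-bounds}\label{sec:Linfty}
In this section constants depend only on $d$. For $\rho>0$ let $n_\rho=\int\frac12(\rho^2-|z|^2)_+\dd z\sim\rho^{d+2}$, and set
\[
j_\rho(z,a)=\frac1{n_\rho}\Big[\Big(\frac{\rho^2-|z|^2}2\Big)_+-\Big(\frac{\rho^2-|z|^2}2-a\Big)_+\Big].
\]
This function is non-decreasing in $a$, vanishes at $a=0$, and satisfies
\begin{equation}\label{eq:j}
\rho^{d+2}|j_\rho(z,a)|\gtrsim\begin{cases}\min(|a|,\rho^2)&\text{if }|z|\le\rho/2,\\(|a|-|z|^2/2)_+&\text{if }a<0.\end{cases}
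\end{equation}
For non-negative $v,w\in C_c(\R^d)$ and $t\ge0$, write $v_t=(v-t)_+$, $w_t=(w-t)_+$ and
\begin{gather*}
S(t)=\int(v_t+w_t),\qquad m(t)=|\{v>t\}|+|\{w>t\}|,\qquad\mathcal E_0(t)=\int(v_t-w_t),\\
\mathcal E_\rho(t)=\iint\big(v_t(x)-w_t(y)\big)\,j_\rho\big(x-y,v(x)-w(y)\big)\dd x\dd y .
\end{gather*}
Let $\Lambda$ be a measure on $[0,\bar\rho]$ with mass in $[\frac12,2]$. It will record how the mass of a plan is distributed among layers of width $\rho$. We call $(v,w)$ an \emph{$\omega$-subsolution} if
\begin{equation}\label{eq:sub}
\int\mathcal E_\rho(t)\dd\Lambda(\rho)\le\omega S(t)\qquad\text{for all }t\ge0
\end{equation}
and if, in case $\Lambda(\{0\})>0$,
\begin{equation}\label{eq:constraint}
w(y)-v(x)\le\tfrac12|x-y|^2\qquad\text{for all }x,y.
\end{equation}
All integrands on the left of \eqref{eq:sub} are then non-negative.

\begin{proposition}\label{prop:sub}
If $(v,w)$ is an $\omega$-subsolution with $0<\omega\le c(d)$, then for all $\xi\in\R^d$,
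\begin{gather}
\int|v(x)-w(x+\xi)|\dd x\lesssim(|\xi|+\bar\rho)\sqrt{\omega\,m(0)S(0)}+\omega S(0),\label{eq:translate}\\
\sup v+\sup w\lesssim\omega\big(m(0)^{2/d}+\bar\rho^2\big).\label{eq:sup}
\end{gather}
\end{proposition}
\begin{proof}
\step{1. A Poincar\'e inequality for one layer}
Fix $t$ with $m=m(t)>0$, and fix $\rho$, allowing $\rho=0$ only if \eqref{eq:constraint} holds. Put $a(x,z)=v_t(x)-w_t(x+z)$ and $\Theta(z)=\int|a(x,z)|\dd x$. We claim that for every $E>\mathcal E_\rho(t)$,
\begin{equation}\label{eq:poincare}
\Theta(\xi)\lesssim(|\xi|+\rho)\sqrt{mE}+E.
\end{equation}
For each $z$, the function $a(\cdot,z)$ vanishes off a set of measure $m$. Moreover, $a$ lies between $0$ and $v(x)-w(x+z)$, so $\iint a\,j_\rho(z,a)\le E$ if $\rho>0$. By the first bound in \eqref{eq:j} and the Cauchy--Schwarz inequality, the mean of $\Theta$ over $B_{\rho/2}$ is $\lesssim\rho\sqrt{mE}+E$. If $\rho=0$, then $v\ge w$ and $\Theta(0)\le E$.

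Let $r=\sqrt{E/m}$, so that $E=r\sqrt{mE}$. Suppose first that $r>\rho$. The integral $\int a(x,z)\dd x$ does not depend on $z$, so its modulus is at most $\inf\Theta\lesssim E$. If $\rho>0$, $|z|\le r$ and $a\le-r^2$, the second bound in \eqref{eq:j} gives $a\,j_\rho(z,a)\gtrsim r^{-d}|a|$. If $\rho=0$, then \eqref{eq:constraint} excludes $a\le-r^2$ for $|z|\le r$. Hence the mean of $\int a_-\dd x$ over $z\in B_r$ is $\lesssim r^2m+E=2E$. Since $|a|=a+2a_-$, the mean of $\Theta$ over $B_r$ is $\lesssim E$.

Set $r'=r$ in this case, and $r'=\rho/2$ if $r\le\rho$. In both cases the mean of $\Theta$ over $B_{r'}$ is $\lesssim r'\sqrt{mE}$. Averaging the inequality $\|v_t(\cdot+\xi)-v_t\|_{L^1}\le\Theta(z)+\Theta(z-\xi)$ over $z\in B_{r'/2}$ bounds its left-hand side by $Cr'\sqrt{mE}$ when $|\xi|\le r'/2$. By subadditivity it is $\lesssim(|\xi|+r')\sqrt{mE}$ for all $\xi$. The triangle inequality now yields \eqref{eq:poincare}.

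\step{2. The narrow layers}
Let $\rho_*$ be a median of $\Lambda$. By \eqref{eq:sub}, for each $t$ there is an allowed $\rho\le\rho_*$ with $\mathcal E_\rho(t)\le4\omega S(t)$. Thus
\[
\Theta(\xi)\lesssim(|\xi|+\rho_*)\sqrt{\omega\,m(t)S(t)}+\omega S(t),
\]
which contains \eqref{eq:translate}. The mean of $\Theta$ over the centred ball of volume $2m(t)$ is at least $S(t)/4$. For small $\omega$ we infer
\[
S(t)\lesssim\omega\,m(t)\big(m(t)^{2/d}+\rho_*^2\big).
\]
Also $m(t+s)\le S(t)/s$. As long as $m(t)>\frac12|B_{\rho_*/2}|$, raising $t$ by $C\omega\,m(t)^{2/d}$ therefore halves $m(t)$. Summing a geometric series, we find $t_1\lesssim\omega\,m(0)^{2/d}$ with $m(t_1)\le\frac12|B_{\rho_*/2}|$. If $\rho_*=0$, this proves \eqref{eq:sup}.

\step{3. The wide layers}
Let $\rho\ge\rho_*>0$, $0<s\le\bar\rho^2$ and $t=t_1+s$. If $v(x)>t$, then $w\le t_1$ on at least half of $B_{\rho/2}(x)$. At such points $y$ we have $w_t(y)=0$ and $v(x)-w(y)\ge s$. The same holds with $v$ and $w$ exchanged. By \eqref{eq:j}, $\mathcal E_\rho(t)\gtrsim s\bar\rho^{-2}S(t)$. Since $\Lambda([\rho_*,\bar\rho])\ge\frac14$, the choice $s=C\omega\bar\rho^2$ in \eqref{eq:sub} forces $S(t)=0$.
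\end{proof}

\section{Large-scale regularity}\label{sec:large}
We first improve flatness for plans that have only narrow layers. No relation is assumed between the flatness $e$ and the widths of these layers.

\begin{proposition}\label{prop:onestep}
There are $\theta,\eta_1\in(0,\frac1{100})$ and $C$, depending only on $d,\alpha$, with the following property. Let $\varphi,\psi$ be continuous and $e$-flat at scale $1$ with respect to $(Q,0)$, where $0<e\le\eta_1$, $\nabla Q(0)=0$ and $|\nabla^2Q-\Id|\le\eta_1$. Let $G$ be a profile with $G(\eta_1)=0$, and assume that $D\ge t_*$ on $B_1\times B_1$. Let
\[
\pi=G(D)\dd x\dd y+\pi^s\quad\text{on }B_1\times B_1,
\]
with $\pi^s\ge0$ concentrated on $\{D=t_*\}$. Suppose that on $B_{1/2}$ the marginals of $\pi$ have densities $f,g$ with
\[
\|f-f_0\|_\infty+\|g-g_0\|_\infty\le\eta_1e\max(f_0,g_0)
\]
for constants $f_0,g_0\ge0$, not both zero. Then $(\varphi,\psi)$ is $\theta^\alpha e$-flat at scale $\theta$ with respect to some $(Q',c')$ with $\|Q'-Q\|_{C^2(B_1)}\le Ce$.
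\end{proposition}
\begin{proof}
Consider a sequence of such configurations with $\eta_1\to0$. It suffices to prove the conclusion along a subsequence, with $\theta$ and $C$ depending only on $d,\alpha$. We drop the index, and $o(\cdot)$ and $O(\cdot)$ refer to the sequence.

After a change of coordinates that tends to the identity, $Q=|x|^2/2$ and the hypotheses hold on slightly smaller balls. Multiplying $\pi$ and $G$ by a constant, we arrange that $\max(f_0,g_0)=1$. Since $\pi$ lives on $\{D\le\eta_1\}$, it only charges pairs with $|x-y|^2\le6\eta_1$.

\step{1. Translation-invariant solutions}
For real $t\ge t_*$ let
\[
Z(t)=\int G(t+|z|^2/2)\dd z=c_d\int(s-t)_+^{1+d/2}\dd\nu(s).
\]
As $\nu$ is supported in $(-\infty,\eta_1]$,
\begin{equation}\label{eq:Z}
Z(t')\ge\Big(1+\frac{t-t'}{4\eta_1}\Big)Z(t)\qquad\text{if }t_*\le t'\le t\text{ and }t\ge-3\eta_1.
\end{equation}
For $n=1+O(e)$ put $\delta_n=\inf\{t>t_*:Z(t)\le n\}$. We claim that
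\begin{equation}\label{eq:deltan}
|\delta_n|\le3e,\qquad\delta_n=\delta_1+o(e).
\end{equation}
Flatness and the marginal condition give $t_*\le2e$ and $Z(2e)\le1+\eta_1e$. Hence $Z(3e)<n$ by \eqref{eq:Z}, and $\delta_n\le3e$. The lower bound is trivial if $t_*\ge-3e$. Otherwise $\pi^s=0$, so $Z(-2e)\ge1-\eta_1e$ and $Z(-3e)>n$. This proves the first claim. Next, $Z(\delta_n)\le n$, with equality unless $\delta_n=t_*$. If $\delta_{n'}<\delta_n$, then \eqref{eq:Z} gives $\delta_n-\delta_{n'}\le4\eta_1(n'/n-1)$, which proves the second claim.

Both marginals of the measure
\[
\pi^0=G(\delta_n+|x-y|^2/2)\dd x\dd y+(n-Z(\delta_n))\,(\mathrm{id},\mathrm{id})_\#\mathrm dx
\]
have density $n$. For $s>\delta_n$ let $\rho(s)=\sqrt{2(s-\delta_n)}$. Define $\Lambda$ as the image of $n_{\rho(s)}\dd\nu(s)$ under $\rho$, plus an atom of mass $n-Z(\delta_n)$ at $0$. It has mass $n$ and is supported in $[0,\bar\rho]$, where $\bar\rho^2=8\eta_1$.

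\step{2. Comparison}
Write $\varphi=|x|^2/2+ea$ and $\psi=|y|^2/2+\delta_1-eb$. Then $|a|\le1$, $|b|\le4$ and
\[
D=\delta_1+\tfrac12|x-y|^2+e\big(a(x)-b(y)\big).
\]
Fix a quadratic polynomial $\zeta$, and let $Q_\zeta=|x|^2/2+e\zeta$ and $H=\nabla^2Q_\zeta$. Then $Q_\zeta^*=|y|^2/2-e\zeta+O(e^2)$. In the coordinates $x'=H^{1/2}x$, $y'=H^{-1/2}(y-\nabla Q_\zeta(0))$ we have, by \eqref{eq:deltan},
\begin{gather*}
D=\delta_n+\tfrac12|x'-y'|^2+u(x')-\tilde u(y'),\\
u(x')=e(a-\zeta)(x),\qquad\tilde u(y')=e(b-\zeta)(y)+o(e).
\end{gather*}
The marginals become
\[
f'=f_0\big(1-\tfrac e2\Delta\zeta\big)+o(e),\qquad g'=g_0\big(1+\tfrac e2\Delta\zeta\big)+o(e).
\]
Fix a ball $\B\subset B_{1/3}$ and $k\in\R$ such that
\begin{equation}\label{eq:annulus}
\limsup\ \sup_{\B\setminus\frac34\B}\big(\max(a,b)-\zeta\big)<k.
\end{equation}
Set $v=(u-ek)_+$ and $w=(\tilde u-ek)_+$ on $\frac9{10}\B$, and extend them by zero. They are $O(e)$ and vanish outside $\frac45\B$. We claim that \eqref{eq:constraint} holds if $\Lambda(\{0\})>0$, and that for $t\ge0$,
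\begin{equation}\label{eq:comparison}
\int\mathcal E_\rho(t)\dd\Lambda(\rho)\le\int(n-f')v_t+\int(g'-n)w_t .
\end{equation}

The right-hand side equals $\int(v_t(x')-w_t(y'))\dd(\pi^0-\pi)$, with $\pi^0$ taken in the new coordinates. All kernels involved have range $o(1)$, so only pairs of points in $\frac9{10}\B$ contribute to either side. For such pairs let $V=u(x')-\tilde u(y')$. Then $v(x')-w(y')$ lies between $0$ and $V$, and $v_t(x')-w_t(y')$ lies between $0$ and $v(x')-w(y')$. On $\{D=t_*\}$ we have $V\le0$, so the contribution of $-\pi^s$ is non-negative. The singular part of $\pi^0$ contributes $\Lambda(\{0\})\mathcal E_0(t)$. With $D^0=\delta_n+|x'-y'|^2/2$, the difference of the densities is
\[
G(D^0)-G(D^0+V)=\int\big[(s-D^0)_+-(s-D^0-V)_+\big]\dd\nu(s).
\]
Each bracket is non-decreasing in $V$ and vanishes at $V=0$. Discarding the values $s\le\delta_n$ and replacing $V$ by $v(x')-w(y')$ gives \eqref{eq:comparison}.

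If $\Lambda(\{0\})>0$, then $\delta_n=t_*$, and $D\ge t_*$ yields \eqref{eq:constraint} on $\frac9{10}\B\times\frac9{10}\B$. This extends to all pairs, because $v,w$ vanish outside $\frac45\B$.

In particular, $v=w=0$ if $f'>n>g'$. Exchanging $x$ and $y$ replaces $(a,b,f,g)$ by $(-b,-a,g,f)$, so each one-sided statement below has a mirror image.

\step{3. Compactness in $L^1$}
Take $\zeta=320|x|^2$, $\B=B_{1/3}$ and $k=-12$. Then \eqref{eq:annulus} holds, while $\min(a,b)-\zeta\ge-9$ on $B_{1/8}$. Suppose that $(f_0-g_0)/e\to+\infty$. Then $f_0=1$, and $n=1-e(1+\Delta\zeta/2)$ satisfies $f'>n>g'$. This gives $v=0$, which is false. By this and its mirror image, we may assume that $(f_0-g_0)/e\to\kappa\in\R$. From now on let $n=(f_0+g_0)/2$. For every $\zeta$,
\begin{equation}\label{eq:source}
f'-n=\tfrac e2(\kappa-\Delta\zeta)+o(e),\qquad n-g'=\tfrac e2(\kappa-\Delta\zeta)+o(e).
\end{equation}
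Thus $(v,w)$ is an $O(e)$-subsolution, and \eqref{eq:translate} gives
\[
e^{-1}\|v-w(\cdot+\xi)\|_{L^1}\le O(1)|\xi|+o(1).
\]
By the Kolmogorov--Riesz theorem, $v/e$ and $w/e$ converge in $L^1$ to a common limit along a subsequence. Hence $a,b\to U$ in $L^1(B_{1/10})$ for some $U$ with $|U|\le1$.

\step{4. Uniform convergence}
On $B_{1/10}$ let $\overline U(x)$ be the supremum of $\limsup\max(a,b)(x_j)$ over all sequences $x_j\to x$. Define $\underline U$ in the same way, using lower limits of $\min(a,b)$. These functions are upper and lower semicontinuous, respectively, and $\underline U\le\overline U$.

Let $x_1$ be a Lebesgue point of $U$, let $\iota>0$ and let $s$ be small. Take $\B=B_s(x_1)$, $\zeta=10|x-x_1|^2/s^2$ and $k=U(x_1)+\iota$. Then \eqref{eq:annulus} holds, and $(v,w)$ is a $Ces^{-2}$-subsolution by \eqref{eq:source}. By Step 3, $\limsup m(0)\le2|\{U>U(x_1)+\iota/2\}\cap\B|$. Since $\bar\rho\to0$, estimate \eqref{eq:sup} yields
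\[
\overline U(x_1)\le U(x_1)+\iota+Cs^{-2}\big|\{U>U(x_1)+\iota/2\}\cap B_s(x_1)\big|^{2/d}.
\]
Letting $s\to0$ and then $\iota\to0$, we get $\overline U(x_1)\le U(x_1)$. With the mirror image, $\overline U=U=\underline U$ almost everywhere.

Next, suppose that $\overline U-\zeta$ has a strict local maximum at some $x_1$, with $\zeta$ quadratic and $\Delta\zeta<\kappa$. For a small ball $\B$ centred at $x_1$, condition \eqref{eq:annulus} holds with some $k<(\overline U-\zeta)(x_1)$. By \eqref{eq:source} we have $f'>n>g'$, so $v=w=0$. This contradicts the choice of $k$. Thus $\overline U-\kappa|x|^2/(2d)$ is subharmonic in the viscosity sense, and hence in the classical sense. Likewise $\underline U-\kappa|x|^2/(2d)$ is superharmonic. Both functions are everywhere the limits of their means over small balls, and they agree almost everywhere. Therefore $\overline U=\underline U$ everywhere. This means that $a,b\to U$ locally uniformly, and $\Delta U=\kappa$.

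\step{5. Conclusion}
Since $|U|\le1$ and $\Delta U$ is constant, $\|U\|_{C^3(B_{1/20})}\le C(d)$. Let $\zeta$ be the second-order Taylor polynomial of $U$ at $0$. On $B_{2\theta}$,
\[
|\varphi-Q_\zeta|+|\psi-Q_\zeta^*-\delta_1|\le\big(C'(d)\theta^3+o(1)\big)e .
\]
We choose $\theta$ with $C'(d)\theta^3\le\frac12\theta^{2+\alpha}$ and undo the first change of coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:affine} we may assume that $x_0=T(x_0)=0$ and $\nabla T(0)=\Id$. The function $M$ still refers to balls in the original coordinates. Fix $K=K(L)$ such that an original ball of radius $s$ lies in the concentric new ball of radius $Ks/2$. Let $\theta,\eta_1$ be as in Proposition~\ref{prop:onestep}. We will choose $A\ge1$ large and $\eta_2\le1$ small, then $N$ and $\gamma$, then $\bar r$, and finally $\eta$.

\step{1. Splitting the plan}
Set $R_k=K\theta^kr_0\le1$ and $t_k=\delta+\eta_1R_k^2/2$. The layers that are wide at scale $R_k$ form the profile
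\[
G_k(t)=\int_{(t_k,\infty)}(s-t)_+\dd\nu(s).
\]
The remaining part $\pi-G_k(D)P$ has marginals $\sigma_k(x)\lambda$ and $\tilde\sigma_k(y)\mu$, where
\[
\sigma_k(x)=1-\int G_k(D(x,y))\dd\mu(y),\qquad\tilde\sigma_k(y)=1-\int G_k(D(x,y))\dd\lambda(x).
\]
Both functions are non-negative by \eqref{eq:marginal}. Put $m_j=\sigma_{j-1}(0)-\sigma_j(0)\ge0$ and
\[
\Gamma_k=\theta^{(1-\alpha)k}+\sum_{j=1}^k\theta^{(1-\alpha)(k-j)}m_j,\qquad\Sigma_k=\sigma_k(0)+\Gamma_k.
\]
Then $\Sigma_0\le2$ and $\Sigma_{k+1}=\Sigma_k-(1-\theta^{1-\alpha})\Gamma_k$. We call $k$ \emph{good} if $\Gamma_k\le\eta_2\sigma_k(0)$, and \emph{bad} otherwise. For bad $k$,
\begin{equation}\label{eq:bad}
\Gamma_k\ge\tfrac12\eta_2\Sigma_k,\qquad\Sigma_{k+1}\le\big(1-\tfrac12\eta_2(1-\theta^{1-\alpha})\big)\Sigma_k.
\end{equation}
Let $N_k$ be the number of bad indices smaller than $k$. For a suitable $N=N(\theta,\alpha,\eta_2)$ we get
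\begin{equation}\label{eq:ek}
e_k:=AR_k^\alpha\theta^{-3N_k}\le AR_k^\alpha(2/\Sigma_k)^N.
\end{equation}
Set $\gamma=\min(\frac\alpha{2N},\frac{1-\alpha}2)$.

Let $r$ satisfy \eqref{eq:admissible}. We show by induction that the following hold for every $k$ with $\theta^kr_0\ge r$.
\begin{enumerate}
\item $e_k\le CR_k^{\alpha/2}$.
\item $(\varphi,\psi)$ is $e_k$-flat at scale $R_k$ with respect to some $(Q_k,c_k)$. Here $\nabla Q_0=\mathrm{id}$, and $|\nabla Q_{i+1}-\nabla Q_i|\lesssim e_iR_i$ on $B_{R_i}$ for $i<k$.
\end{enumerate}
For $k=0$ this follows from Taylor's formula for $\varphi_0,\varphi_0^*$ and Lemma~\ref{lem:close}, provided $A$ is large and $\eta$ is small in terms of $r_0$. In particular, $\delta$ is attained in $Y$, so $\delta\ge t_*$. Outside the ball defining $M(r_0)$ we have $D(0,\cdot)\ge\delta+cr_0^2$. Reducing $\eta$, the last claim of Lemma~\ref{lem:close} gives $M(r_0)\ge\frac12$. By convexity of $G$ it also gives
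\begin{equation}\label{eq:G0}
G_0(\delta)\le1,\qquad\operatorname{Lip}G_0=\nu((t_0,\infty))\le1.
\end{equation}

Assume that (i) and (ii) hold up to $k$, and let $y_i=\nabla Q_i(0)$. For small $\bar r$, all $e_i$ with $i\le k$ are small compared with $\eta_1\theta^2$. Moreover, $|\nabla^2Q_i-\Id|\le Cr_0^{\alpha/2}\le\eta_1$ and $B_{R_i}(y_i)\subset B_{R_{i-1}/2}(y_{i-1})$. By \eqref{eq:flatcons} and convexity,
\begin{equation}\label{eq:local}
\begin{aligned}
\{D(x,\cdot)\le t_i\}&\subset B_{R_i}(y_i)&&\text{for }x\in B_{R_i/2},\\
\{D(\cdot,y)\le t_i\}&\subset B_{R_i}&&\text{for }y\in B_{R_i/2}(y_i).
\end{aligned}
\end{equation}
The implicit constants in the next three steps do not depend on $A$, $\eta_2$ or $r_0$.

\step{2. The mass of small balls}
Let $1\le j\le k+1$, $\nu_j=\nu((t_j,t_{j-1}])$ and $V_s(x)=\int(s-D(x,y))_+\dd\mu(y)$. For $s\in(t_j,t_{j-1}]$, flatness at scale $R_{j-1}$ gives $V_s(0)\sim R_j^{d+2}$. Hence
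\begin{equation}\label{eq:mj}
m_j\sim\nu_jR_j^{d+2}.
\end{equation}
The measure $\pi_{x_0}-G_{k+1}(D(0,\cdot))\mu$ is non-negative and has mass $\sigma_{k+1}(0)$. By \eqref{eq:G0} and \eqref{eq:mj},
\[
G_{k+1}(D(0,\cdot))\le G_{k+1}(\delta)\lesssim1+\sum_{j=1}^{k+1}m_jR_j^{-d}.
\]
Integrating over a ball of radius $R_{k+1}$, we find
\begin{equation}\label{eq:MSigma}
M(\theta^{k+1}r_0)\lesssim\Sigma_{k+1}.
\end{equation}
Together with \eqref{eq:admissible} and \eqref{eq:ek}, this proves (i) for $k+1$ whenever $\theta^{k+1}r_0\ge r$.

\step{3. The wide layers}
We claim that
\begin{equation}\label{eq:osc}
\osc_{B_{R_k/2}}\sigma_k+\osc_{B_{R_k/2}(y_k)}\tilde\sigma_k\lesssim\Gamma_ke_k .
\end{equation}
We treat $\sigma_k$. By \eqref{eq:G0}, the contribution of $G_0$ is $\lesssim R_k\le\theta^{(1-\alpha)k}e_k$. Fix $1\le j\le k$ and $s\in(t_j,t_{j-1}]$, and write $R,e,Q,c$ for $R_{j-1},e_{j-1},Q_{j-1},c_{j-1}$. Let $b=\psi-Q^*-c$. For $x\in B_{R/2}$ and $|a|\le eR^2$ put
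\[
W(x,a)=\int_{B_R(y_{j-1})}\big(s-c-a-b(y)-D_Q(x,y)\big)_+\dd\mu(y).
\]
By \eqref{eq:local}, $V_s(x)=W(x,(\varphi-Q)(x))$. Let $O$ be the set where the integrand is positive. It lies between the two ellipsoids $\{D_Q(x,\cdot)<s-c\pm2eR^2\}$, which are centred at $\nabla Q(x)$. On the larger one, $\mu$ is constant up to $O(R^\alpha)=O(e)$. By the symmetry of the ellipsoids,
\[
|\nabla_xW|=\Big|\int_O(y-\nabla Q(x))\dd\mu(y)\Big|\lesssim eR^{d+1},\qquad|\partial_aW|=\mu(O)\lesssim R^d.
\]
By (ii), the oscillation of $\varphi-Q$ on $B_{R_k}$ is $\lesssim R_k\sum_{i=j-1}^ke_iR_i$. Since $e_i\le e_k(R_i/R_k)^\alpha$, we obtain
\[
\osc_{B_{R_k/2}}V_s\lesssim R^dR_k\sum_{i=j-1}^ke_iR_i\lesssim R^{d+2}\,\theta^{(1-\alpha)(k-j)}e_k.
\]
We integrate against $\nu$, use \eqref{eq:mj} and sum over $j$. This proves the bound for $\sigma_k$. The argument for $\tilde\sigma_k$ is the same, because (ii) implies $|\nabla Q_{i+1}^*-\nabla Q_i^*|\lesssim e_iR_i$ on $B_{R_i}(y_i)$.

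\step{4. The induction step}
If $k$ is bad, then $e_{k+1}R_{k+1}^2\ge e_kR_k^2$, and we keep $(Q_k,c_k)$. If $k$ is good, consider the measure
\[
\frac{\pi-G_k(D)P}{\lambda(x)\mu(y)}=(G-G_k)(D)\dd x\dd y+\frac{\pi^s}{\lambda(x)\mu(y)}\quad\text{on }B_{R_k}\times B_{R_k}(y_k).
\]
The profile $G-G_k$ has threshold $t_*$ and vanishes at $t_k\le c_k+\eta_1R_k^2$. Set $f_0=\sigma_k(0)/\mu(y_k)>0$ and $g_0=\tilde\sigma_k(y_k)/\lambda(0)$. By \eqref{eq:local} and \eqref{eq:osc}, the marginals on the half-sized balls differ from $f_0$ and $g_0$ by at most
\[
C\Gamma_ke_k+CR_k^\alpha\max(f_0,g_0)\lesssim(\eta_2+A^{-1})\,e_k\max(f_0,g_0).
\]
We fix $\eta_2$ and $A$ so that the two errors add up to at most $\eta_1e_k\max(f_0,g_0)$. Proposition~\ref{prop:onestep} then applies in the variables $x/R_k$ and $(y-y_k)/R_k$, with $(D-c_k)/R_k^2$ in place of $D$. It gives (ii) for $k+1$.

To conclude, choose $k$ with $\theta^{k+1}r_0<r\le\theta^kr_0$. By \eqref{eq:ek} and \eqref{eq:MSigma}, $e_k\le Cr^\alpha M(r)^{-N}$. By \eqref{eq:flatcons}, the balls in \eqref{eq:main} lie in $B_{R_k}$ and $B_{R_k}(y_k)$. Thus \eqref{eq:main} follows from (ii).
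\end{proof}

\section{Small-scale regularity}\label{sec:small}
From now on we take $r_0=\bar r$ in Theorem~\ref{thm:main}, and we write $Q_r$ for the polynomial at radius $r$. The theorem also applies with any smaller $r_0$ once the gap is small. Comparing the resulting polynomials, we see that
\begin{equation}\label{eq:limits}
\ell\to0\ \text{ as }\gap(\pi)\to0,\qquad\nabla^2Q_r\to\nabla T(x_0)\ \text{ as }r+\gap(\pi)\to0,\ r\ge\ell.
\end{equation}
Both limits are uniform over all data with given $d,\alpha,L$.

In this section $h\in C^2$, and $z^{1+1/q}h''(z)$ is positive and non-decreasing for some $q\ge d/2$. This says that $G^{-1/q}$ is convex on $(t_*,\infty)$, and it implies $G(t_*+)=\infty$. Define the core radius $R_c$ by
\[
R_c^2=G(\delta)/|G'(\delta)|\ \text{ if }\delta>t_*,\qquad R_c=0\ \text{ if }\delta=t_*.
\]
In the first case $G(\delta)>0$ by \eqref{eq:marginal}, and the tangent to $G^{-1/q}$ at $\delta$ vanishes at $\delta-qR_c^2$. In both cases convexity shows that
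\begin{equation}\label{eq:mono}
t\mapsto(t+qR_c^2)^q\,G(\delta+t)\quad\text{is non-increasing on }(0,\infty).
\end{equation}

\begin{lemma}\label{lem:core}
If $q>d/2$ and $\gap(\pi)$ is small in terms of $d,\alpha,L,q$, then $\delta>t_*$ and $R_c\sim\ell>0$.
\end{lemma}
\begin{proof}
If $\ell=0$, then $\pi_{x_0}$ has an atom, so $\delta=t_*$. Then \eqref{eq:growth} and \eqref{eq:mono} make the integral in \eqref{eq:marginal} infinite. Hence $\ell>0$ and $M(\ell)=\frac12$.

Suppose that $R_c\le\ell$. By \eqref{eq:growth} and \eqref{eq:mono},
\[
\tfrac12\lesssim\int_{|z|>\ell}G(\delta+c|z|^2)\dd z\lesssim\ell^d\,G(\delta+c\ell^2).
\]
Let $s^2=R_c^2+\ell^{2+\alpha}$. If $s/\ell$ is small, then \eqref{eq:flatcons} gives $D(x_0,\cdot)\le\delta+Cs^2$ on $B_s(\nabla Q_\ell(x_0))$. Therefore
\[
1\gtrsim s^d\,G(\delta+Cs^2)\gtrsim s^d(\ell/s)^{2q}\,G(\delta+c\ell^2)\gtrsim(\ell/s)^{2q-d}.
\]
Thus $s\gtrsim\ell$. As $\ell$ is small, $R_c\gtrsim\ell$ in all cases, and so $\delta>t_*$.

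Now $\pi_{x_0}$ has no atom, so $\frac12=M(\ell)\lesssim G(\delta)\ell^d$. By convexity, $G\ge G(\delta)/2$ on $[\delta,\delta+R_c^2/2]$. If $\ell\le s\le\min(cR_c,\bar r)$, then \eqref{eq:growth} gives $G(\delta)s^d\lesssim1$, whence $s\lesssim\ell$. This proves $R_c\lesssim\ell$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $q\ge d/2$ and $\delta>t_*$. Suppose that for all $r\in[R_c,\bar r]$ the left-hand side of \eqref{eq:main} is $\lesssim r^{2+\alpha}$ for some $(Q_r,c_r)$ with $\nabla^2Q_r\sim\Id$. If $R_c$ and $\gap(\pi)$ are small, then $\varphi\in C^{1,1}(B_{cR_c}(x_0))$, and almost everywhere on this ball
\[
|\nabla^2\varphi-\nabla^2Q_{R_c}|\le o(1)\quad\text{as }R_c\to0,
\]
uniformly over all data with given $d,\alpha,L,q$. If $G$ is a multiple of $t^{-q}$, then also $|\nabla^3\varphi|\lesssim R_c^{\alpha-1}$ on this ball.
\end{proposition}
\begin{proof}
\step{1. Rescaling}
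Let $Q=Q_{R_c}$, $H=\nabla^2Q$, $x=x_0+R_c\xi$ and $y=\nabla Q(x_0)+R_cz$. Define
\[
a(\xi)=\frac{(\varphi-Q)(x)}{R_c^2},\qquad b(z)=\frac{(\psi-Q^*)(y)-\delta}{R_c^2},\qquad\hat\mu(z)=\frac{\mu(y)}{\mu(\nabla Q(x_0))}.
\]
Then $|a|\lesssim R_c^\alpha$ on $B_1$, and $|\hat\mu-1|\lesssim R_c^\alpha|z|^\alpha$ on $\R^d$. Summing the differences of the polynomials $Q_r^*+c_r$ over dyadic $r$ gives
\begin{equation}\label{eq:b}
|b(z)|\lesssim R_c^\alpha(1+|z|)^{2+\alpha}\qquad\text{for }|z|\le3L/R_c.
\end{equation}
The profile $\hat G(t)=G(\delta+R_c^2t)/G(\delta)$ satisfies $\hat G(0)=-\hat G'(0)=1$, and $1-t\le\hat G(t)\le(1+t/q)^{-q}$ for $t>-q$. Since $\hat G$ and $\hat G^{-1/q}$ are convex,
\begin{equation}\label{eq:Ghat}
|\hat G'(t)|\lesssim(1+t)^{-q-1}\ \text{ for }t\ge-\tfrac14,\qquad\hat G''\lesssim\hat G'^2/\hat G\lesssim1\ \text{ on }[-\tfrac14,\tfrac12].
\end{equation}
For $|\xi|,|t|\le c$ set
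\[
\mathcal D(z)=t+\tfrac12|H^{-1/2}(z-H\xi)|^2+b(z),\qquad\Phi(\xi,t)=\int\hat G(\mathcal D)\hat\mu\dd z.
\]
The function $\mathcal D$ is convex. For small $c$, \eqref{eq:growth} shows that $\mathcal D\ge-\frac18$, and that $1+\mathcal D\sim1+|z|^2$ on $\supp\hat\mu$. By \eqref{eq:marginal}, $\Phi(\xi,a(\xi))$ is constant.

The derivatives of $\Phi$ of order $k\ge1$ are sums of integrals
\[
I=\int\hat G^{(i)}(\mathcal D)\,\mathsf p(z)\,\hat\mu\dd z,\qquad1\le i\le k,
\]
where $\mathsf p$ is a polynomial of degree at most $i$ with bounded coefficients. If $\hat G$ is not smooth, we mollify it and pass to the limit in the bounds below. Let $I^0$ be the same integral with $b=0$ and $\hat\mu=1$. In this model, the expression for $\nabla_\xi\Phi$ vanishes identically by symmetry. The one for $-\partial_t\Phi$ depends only on $t$, and by \eqref{eq:Ghat} it is $\sim1$ and Lipschitz.

\step{2. General profiles}
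We show that $I-I^0=o(1)$ for $i=1,2$. Let $\hat\nu=\hat G''$ and $J(s)=\int_{\{\mathcal D<s\}}\mathsf p\hat\mu\dd z$. Then $I=-\int J\dd\hat\nu$ if $i=1$, and $I=\int\hat G''\dd J$ if $i=2$. Fix a small $\iota>0$. By \eqref{eq:Ghat}, the levels $s\le\iota$ contribute $O(\iota+\iota^{d/2})$ once $R_c$ is small. For $s\ge\iota$, use polar coordinates about $H\xi$, and let $\rho$ be the radial function of $\{\mathcal D<s\}$. Then
\[
J'(s)=\int_{S^{d-1}}\frac{\mathsf p\,\hat\mu\,\rho^{d-1}}{\partial_\rho\mathcal D}.
\]
For $s\ge1$ we have $\rho\sim\sqrt s$ and $\partial_\rho\mathcal D\gtrsim\sqrt s$ wherever $\hat\mu\ne0$. So $|J|+|J'|\lesssim s^{(d+1)/2}$ if $i=1$, and $|J'|\lesssim s^{d/2}$ if $i=2$. Since $\hat\nu([s,2s])\lesssim s^{-q-1}$, the levels $s\ge1/\iota$ contribute $O(\sqrt\iota)$. The same bounds hold for the model.

On $[\iota,1/\iota]$, both $J$ and $J'$ are uniformly within $o(1)$ of their model values. Indeed, $b\to0$ locally uniformly, and hence so does $\nabla b$, by convexity of $\mathcal D$. This proves $I-I^0=o(1)$.

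Thus $\nabla_\xi\Phi$ has Lipschitz norm $o(1)$, while $-\partial_t\Phi\sim1$ has bounded Lipschitz norm. By the implicit function theorem, $\nabla a=-\nabla_\xi\Phi/\partial_t\Phi$ has Lipschitz constant $o(1)$. This is the first claim.

\step{3. Powers}
Now $\hat G(t)=(1+t/q)^{-q}$. By the mean value theorem and \eqref{eq:b}, for $1\le i\le3$,
\[
|I-I^0|\lesssim R_c^\alpha\int(1+|z|)^{\alpha-2q-i}\dd z\lesssim R_c^\alpha.
\]
Hence $\|\nabla_\xi\Phi\|_{C^2}\lesssim R_c^\alpha$ and $\|\partial_t\Phi\|_{C^2}\lesssim1$. Differentiating the formula for $\nabla a$ twice gives $|\nabla^3a|\lesssim R_c^\alpha$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:all}, Corollary~\ref{cor:support} and Proposition~\ref{prop:example}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Assumption~\ref{ass:data} holds at every point of $B'$ with $2L$ in place of $L$, so it suffices to argue at $x_0$. For (ii) and (iii) we use the characterisation of $C^{2,\alpha}$ by polynomial approximation. We must then approximate $\varphi$ on $B_r(x_0)$ with error $O(r^{2+\alpha})$ for \emph{all} $r\le\bar r$. The convergence statement follows from the resulting bounds and Lemma~\ref{lem:close}.

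\step{1. Proof of (i)}
Decreasing $p$ weakens the hypothesis, so we may assume that $p<1$. Then $q=1/(1-p)>d/2$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:core}, Proposition~\ref{prop:small} applies. We conclude using \eqref{eq:limits}.

\step{2. Proof of (ii)}
Here $\delta\ge t_*=0$. If $\ell>0$, then \eqref{eq:growth} and the layer-cake formula give
\[
\tfrac12=1-M(\ell)\lesssim\int_{B_{2L}}G(c|z|^2)\dd z\lesssim\int_0^\infty\min\big(1,\e^d|h'(u)|^{d/2}\big)\dd u.
\]
The right-hand side tends to zero with $\e$. So $\ell=0$ for small $\e$, and Theorem~\ref{thm:main} applies at every radius.

\step{3. Proof of (iii) for $p\ne1-2/d$}
The case $p<1-2/d$ is contained in (ii). If $p>1-2/d$, then $G(t)=(q\e^2/2t)^q$ with $q=1/(1-p)>d/2$. Radii $r\ge cR_c$ are covered by Theorem~\ref{thm:main} and Lemma~\ref{lem:core}. For $r\le cR_c$, Proposition~\ref{prop:small} shows that the Taylor polynomial of $\varphi$ has error $\lesssim R_c^{\alpha-1}r^3\le r^{2+\alpha}$.

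\step{4. Proof of (iii) for $p=1-2/d$}
Now $G(t)=c_d\e^dt^{-d/2}$. If $r$ satisfies \eqref{eq:admissible}, then \eqref{eq:growth} yields
\begin{equation}\label{eq:critical}
1-M(r)\lesssim\e^d\log(1/r),\qquad M(r)\gtrsim\e^dr^d(\delta+r^2)^{-d/2}.
\end{equation}
Let $r_*\le\ell$ be the infimum of these radii, and suppose that $r_*>\sqrt\delta$. By continuity, $M(r_*)=r_*^\gamma\le\frac12$. Then \eqref{eq:critical} gives $r_*^\gamma\gtrsim\e^d\gtrsim1/\log(1/r_*)$, which is impossible when $\ell$ is small. Thus $r_*\le\sqrt\delta$. If $\delta=0$, then \eqref{eq:growth} would make the integral in \eqref{eq:marginal} infinite. So $\delta>0$, and equality in \eqref{eq:marginal} gives first $\delta\lesssim\e^2$ and then $\log(1/\delta)\sim\e^{-d}$. Note that $R_c\sim\sqrt\delta$.

It remains to remove the factor $M(r)^{-N}$ from \eqref{eq:main} for $r\ge\sqrt\delta$. To do so we bound the number of bad indices $k$ with $\theta^k\bar r\ge\sqrt\delta$ in the proof of Theorem~\ref{thm:main}. We have $\nu_j\le|G'(t_j)|\lesssim\e^dR_j^{-d-2}$. By \eqref{eq:mj}, $m_j\lesssim\e^d$, so
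\[
\Gamma_k\lesssim\e^d+\theta^{(1-\alpha)k}.
\]
On the other hand, \eqref{eq:MSigma}, \eqref{eq:admissible} and \eqref{eq:critical} give $\Sigma_k\gtrsim\e^d+\theta^{\gamma k}$. Since $\gamma<1-\alpha$, the first inequality in \eqref{eq:bad} shows that $\Sigma_k\sim\e^d$ for every bad $k$ beyond a fixed index. By the second inequality in \eqref{eq:bad}, this can happen only a bounded number of times. Hence $e_k\lesssim R_k^\alpha$. Proposition~\ref{prop:small} now applies, and we finish as in Step 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
The definition of $R$ gives $R^dF(R^2/2\e^2)\lesssim1\lesssim R^dF(R^2/\e^2)$. As $F$ is non-decreasing, $R\sim\tau$.

Take any sequence of problems with $\gap(\pi)+\tau\to0$. Since $G(-\tau^2/2)=\tau^{-d}\ge1$, Lemma~\ref{lem:close} shows that $\rho^2:=-2\delta>0$ tends to zero. Let $O=\{D(x_0,\cdot)<0\}$ and $r=\sup_O|y-y_\e|$. By \eqref{eq:growth} and \eqref{eq:limits}, $r\to0$. Hence $\supp\pi_{x_0}=\overline O$ and $\ell\le r$. Theorem~\ref{thm:main} at radius $2r$, together with \eqref{eq:flatcons} and \eqref{eq:limits}, gives
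\[
-2D(x_0,y_\e+z)=\rho^2-z\cdot\nabla T(x_0)^{-1}z+o(r^2)\qquad\text{for }|z|<2r.
\]
Evaluating at a point of $\partial O$ with $|z|=r$ shows that $\rho\sim r$. So $O-y_\e$ lies between the ellipsoids $(1\pm o(1))\frac\rho RE$.

Let $I(s)=\int F((s^2-|z|^2)/\e^2)\dd z$. We insert the expansion into \eqref{eq:marginal} and use $\det\nabla T(x_0)=\lambda(x_0)/\mu(T(x_0))$. This gives
\[
(1-o(1))\,I\big((1-o(1))\rho\big)\le I(R)\le(1+o(1))\,I\big((1+o(1))\rho\big).
\]
Since $s^{-d}I(s)$ is non-decreasing, $\rho/R\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\rho\in(0,1)$, $x_0=0$ and $n(y)=(2+y_1)\mathbf 1_{B_1}(y)$. Define
\[
W(x)=c_1\int e^{-|x-y|^2/2\rho^2}n(y)\dd y,\qquad\lambda=\mu=c_2\,n\max(1,W),
\]
with $c_1\sim\rho^{-d}$ and $c_2\sim1$ chosen so that $W(0)=1$ and $\mu$ has mass one. Uniformly in $\rho$, the density $\mu$ is $\sim1$ on $B_1$ and Lipschitz on $B_{1/2}$. Since $T=\mathrm{id}$, Assumption~\ref{ass:data} holds with $L=L(d)$.

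Let $A=c_1/c_2$, $\e^2=2\rho^2$ and $h'(z)=\min(0,\log(z/A))$. Then $t_*=0$ and $G(t)=Ae^{-t/\rho^2}$ for $t\ge0$. Set
\[
\varphi(x)=\psi(x)=\tfrac12|x|^2+\rho^2(\log W(x))_+ .
\]
We have $D\ge0$ and $\int G(D(x,y))\dd\mu(y)=\min(1,W(x))$. Therefore
\[
\pi=G(D)P+(\mathrm{id},\mathrm{id})_\#\big((1-W)_+\mu\big)
\]
is a coupling whose singular part lies in $\{D=0\}$. By Step 3 of Appendix~\ref{app}, it is the minimiser, and clearly $\gap(\pi)\lesssim\rho^2$. As $G$ is injective on $[0,\infty)$, the plan determines $\varphi$ on $B_1$ up to a constant. Finally, $W(0)=1$ and $\partial_1W(0)>0$. So $\nabla\varphi$ jumps across the hypersurface $\{W=1\}$ near $0$.
\end{proof}

\appendix
\section{Existence of potentials}\label{app}
\begin{proof}[Proof of Proposition~\ref{prop:structure}]
\step{1. Finite profiles}
Let $G$ be a finite profile with $G(-\infty)=\infty$, and let $\mathcal G$ be a primitive of $-G$. We minimise
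\[
\int\varphi\dd\lambda+\int\psi\dd\mu+\int\mathcal G(D)\dd P
\]
over $C(X)\times C(Y)$. Given $\psi$, the best value of $\varphi(x)$ is the unique root $t$ of $\int G(t+\psi(y)-x\cdot y)\dd\mu(y)=1$. This root defines an $L$-Lipschitz function on $\R^d$. It is convex, because its epigraph is a sublevel set of a convex function of $(x,t)$. The same holds with the roles exchanged.

We may therefore take a minimising sequence of $L$-Lipschitz pairs that satisfy $\varphi(0)=0$ and one of the two equations. Then $D$ takes the value $G^{-1}(1)$ in $B_L\times B_L$, so the sequence is bounded. The Arzel\`a--Ascoli theorem gives a minimiser. It satisfies both equations, and we use them to extend it to $\R^d$.

\step{2. Profiles with $t_*=0$}
Apply Step 1 to $G_n(t)=\inf_{s\ge t}(G(s)+n(s-t))$. These profiles increase to $G$, and on each half-line $[\iota,\infty)$ with $\iota>0$ they eventually agree with $G$. The values $G_n^{-1}(1)$ are bounded. So along a subsequence the potentials converge locally uniformly, and the couplings $G_n(D_n)P$ converge weakly to some $\pi$.

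Fatou's lemma gives $\pi\ge G(D)P$ and the inequality in \eqref{eq:marginal}. Hence $D\ge0$ on $\R^d\times Y$ and on $X\times\R^d$. Local uniform convergence on $\{D>0\}$ gives the equality case in \eqref{eq:marginal}, and it shows that $\pi^s=\pi-G(D)P$ is concentrated on $\{D=0\}$. If $y\in Y$ and $D(x,y)=0$, then $x$ minimises $D(\cdot,y)$, so $y\in\partial\varphi(x)$. Thus $\{D=0\}$ is $P$-null and $\pi^s$ lies on the graph of $\nabla\varphi$.

\step{3. Optimality and uniqueness}
Let $\pi'=zP+\pi'^s$ be a competitor with finite energy. Up to a constant independent of $\pi'$, its energy is
\[
\int\big(2Dz+\e^2h(z)\big)\dd P+2\int D\dd\pi'^s .
\]
Where $D>t_*$, the first integrand is uniquely minimised by $z=G(D)$. If $t_*=-\infty$, then $\pi'^s=0$. If $t_*=0$, the second term is non-negative, and it vanishes exactly when $\pi'^s$ is concentrated on $\{D=0\}$. So $\pi$ is optimal. Any other minimiser has the same absolutely continuous part. Its singular part lies on the graph of $\nabla\varphi$ and is then determined by the first marginal.

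Finally, by Jensen's inequality the penalty in \eqref{ROT} is at least $\e^2h(1)$. Hence $\limsup_{\e\to0}\gap(\pi)\le\gap(\pi')$ for every coupling $\pi'$ whose density with respect to $P$ is bounded above and away from zero. Such couplings are weakly dense in $\Pi(\lambda,\mu)$, as one sees by mixing block approximations with $P$. Thus $\gap(\pi)\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} G. Barles and B. Perthame, \emph{Discontinuous solutions of deterministic optimal stopping time problems}, RAIRO Mod\'el. Math. Anal. Num\'er. 21 (1987).
\bibitem{BBM} J. Bourgain, H. Brezis and P. Mironescu, \emph{Another look at Sobolev spaces}, in: Optimal Control and Partial Differential Equations, IOS Press, 2001.
\bibitem{C90} L. A. Caffarelli, \emph{Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation}, Ann. of Math. 131 (1990).
\bibitem{C92} L. A. Caffarelli, \emph{The regularity of mappings with a convex potential}, J. Amer. Math. Soc. 5 (1992).
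\bibitem{CS} L. Caffarelli and L. Silvestre, \emph{Regularity theory for fully nonlinear integro-differential equations}, Comm. Pure Appl. Math. 62 (2009).
\bibitem{CKX} X. Cheng, L. Koch and H. Xiao, \emph{Global regularity and sparsity for regularised optimal transport}, arXiv:2610.01928.
\bibitem{DF} G. De Philippis and A. Figalli, \emph{Partial regularity for optimal transport maps}, Publ. Math. IH\'ES 121 (2015).
\bibitem{EN} S. Eckstein and M. Nutz, \emph{Convergence rates for regularized optimal transport via quantization}, Math. Oper. Res. 49 (2024).
\bibitem{FK} A. Figalli and Y.-H. Kim, \emph{Partial regularity of Brenier solutions of the Monge--Amp\`ere equation}, Discrete Contin. Dyn. Syst. 28 (2010).
\bibitem{GO} M. Goldman and F. Otto, \emph{A variational proof of partial regularity for optimal transportation maps}, Ann. Sci. \'Ec. Norm. Sup\'er. 53 (2020).
\bibitem{GGK} A. Gonz\'alez-Sanz, R. S. Gvalani and L. Koch, \emph{Sharp local sparsity of regularized optimal transport}, arXiv:2604.00843.
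\bibitem{GN1} A. Gonz\'alez-Sanz and M. Nutz, \emph{Geometry and convergence of quadratically regularized optimal transport I}, arXiv:2609.20400.
\bibitem{GN2} A. Gonz\'alez-Sanz and M. Nutz, \emph{Geometry and convergence of quadratically regularized optimal transport II}, arXiv:2610.02077.
\bibitem{GK} R. S. Gvalani and L. Koch, \emph{Sparsity and uniform regularity for regularised optimal transport}, arXiv:2601.05130.
\bibitem{Sa} O. Savin, \emph{Small perturbation solutions for elliptic equations}, Comm. Partial Differential Equations 32 (2007).
\bibitem{SMU} \emph{Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport}, preprint, arXiv:2612.48914.
\bibitem{St} G. Stampacchia, \emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier 15 (1965).
\bibitem{TG} D. Terj\'ek and D. Gonz\'alez-S\'anchez, \emph{Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm}, AISTATS 2022, arXiv:2105.14337.
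\bibitem{WX} J. Wiesel and X. Xu, \emph{Support monotonicity for quadratically regularized optimal transport}, arXiv:2611.30214.
\end{thebibliography}
\end{document}
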